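\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\T{\top}
\def\eps{\epsilon}
\def\epsf{\epsilon_f}
\def\epsg{\epsilon_g}

\begin{document}

\title{A restarted line search method with optimal complexity exponent
for smooth noisy optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Line search methods for nonconvex problems with noisy function and gradient
values have the same $\eps^{-2}$ complexity guarantee as gradient descent. We
determine how much better any method can do on a smooth problem. Suppose that
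the first and third derivatives of the objective are Lipschitz continuous, and
that gradient errors are bounded by the larger of a noise floor and a fraction
$\theta\in(0,1)$ of the gradient norm. We prove that the optimal number of
evaluations for finding an $\eps$-stationary point above the noise floor is,
up to a polylogarithmic factor,
\[
 \eps^{-\frac43-\frac{\pi}{3(\pi-\arcsin\theta)}}.
\]
The exponent increases from the noiseless value $5/3$ to $2$ as $\theta$ goes
from $0$ to $1$, and bounds on further derivatives do not lower it. It is
attained by a restarted momentum method that performs line searches along
random chords of its own trajectory. The lower bound holds for all randomized
algorithms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A standard model in noisy optimization allows a bounded error in each function
value, and a gradient error that is either below a fixed noise floor or below a
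fraction $\theta$ of the gradient norm~\cite{BCS21,BCS26,Carter}. In this
model, Berahas, O'Neill and Royer~\cite{BOR} showed that a restart test gives
conjugate gradient and quasi-Newton methods the $O(\eps^{-2})$ guarantee of
gradient descent for reaching a gradient norm of $\eps$. They raise the
question of whether methods more elaborate than gradient descent admit better
guarantees, and observe that noise makes this question harder.

Without noise, the limits of first-order methods are known. The order
$\eps^{-2}$ is optimal if only the gradient is Lipschitz
continuous~\cite{CDHS20}. If the third derivative is Lipschitz continuous as
well, the method of Carmon, Duchi, Hinder and Sidford~\cite{CDHS17} needs
$O(\eps^{-5/3}\log(1/\eps))$ evaluations. Improving on~\cite{CDHS21},
Zhou~\cite{Zhou} proved that the exponent $5/3$ is optimal however many
derivatives are bounded; see~\cite{Zhang} for randomized methods.

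Acceleration is sensitive to relative gradient errors~\cite{Gannot,LRP}. For
strongly convex problems with condition number $\kappa$, the best published
bounds that we know of are of order $\sqrt\kappa+\theta^2\kappa$, up to a
logarithm~\cite{VTG}. For fixed $\theta$, this is the order of gradient
descent. Vasin and Gasnikov~\cite{VG} recently proved a lower bound of order
$\kappa^{\pi/(2(\pi-\arcsin\theta))}$ for linear span methods on strongly
convex quadratics, and left its sharpness open.

In this work, we find the optimal complexity exponent for smooth nonconvex
problems under the noise model above. For every $\theta\in(0,1)$, it equals
\begin{equation}
\label{eq:exponent}
 \frac43+\frac{\pi}{3(\pi-\arcsin\theta)}.
\end{equation}
Theorem~\ref{th:upper} attains this exponent under Lipschitz continuity of the
first and third derivatives. It reaches the accuracy of~\cite{BOR} up to a
constant factor and tolerates more noise in the function values.
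Theorem~\ref{th:lower} shows that no algorithm has a smaller dimension-free
exponent, however many derivatives are bounded. The two bounds also agree in
the Lipschitz constants and the initial optimality gap. In particular, gradient
descent is suboptimal at every noise level $\theta<1$. With $50\%$ gradient
errors the exponent is $26/15$.

The main difficulty is that the objective cannot be replaced by a quadratic
model. An optimal method moves over distances of order $\eps^{1/3}$. At that
distance, the gradient of the model can be wrong by $\eps^{2/3}$, which is far
above the target $\eps$. Central differences cancel the leading part of this
discrepancy, but they do not cancel a noise term proportional to it. We
therefore analyze a momentum iteration directly on the objective. An inequality
of Kato~\cite{Kato} reduces the effect of nonlinearity to the sign and the
asymmetry of the Bregman divergences between pairs of iterates. If such a
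divergence is too negative or too asymmetric, a four-point line search through
the pair gives sufficient decrease. Noisy gradients do not tell us which pair
to use, but we show that one can be found cheaply by sampling.

Section~\ref{sec:algo} presents the problem and the algorithm.
Section~\ref{sec:wcc} states the assumptions and proves the upper bound,
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conc}
concludes.

\section{Problem and algorithm}
\label{sec:algo}

Given a possibly nonconvex function $\phi:\R^n\to\R$ and a tolerance $\eps>0$,
we seek an \emph{$\eps$-stationary point}, meaning a point $x$ with
$\|\nabla\phi(x)\|\le\eps$ in the Euclidean norm. An \emph{evaluation} at $x$
returns an estimate $f(x)$ of $\phi(x)$ or an estimate $g(x)$ of
$\nabla\phi(x)$. The errors may be chosen by an adversary who knows the past of
the run, within the bounds given in Section~\ref{sec:wcc}. We write $L$ and $M$
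for the Lipschitz constants of the first and third derivatives of $\phi$. The
length scale and the effective condition number of the problem are
\[
 \ell:=(\eps/M)^{1/3},\qquad \kappa:=\frac{L\ell}{\eps}
 =\frac{L}{M^{1/3}\eps^{2/3}}.
\]

\subsection{Algorithmic framework}

With $\lambda:=\ln\kappa$, the parameters of the method are
\begin{equation}
\label{eq:params}
 h:=\frac1{L\lambda^2},\quad \Gamma:=\frac{\eps\ell}{\lambda^4},\quad
 \delta:=\frac{\Gamma}{\lambda^2},\quad \vartheta:=\theta+\frac1\lambda,\quad
 \gamma:=\frac{\arccos\vartheta}{\pi},\quad \beta:=1+2\gamma .
\end{equation}
Let $c_k(\nu)$ be the coefficient of $z^k$ in $(1-z)^{-\nu}$. All sequences
vanish at negative indices. We set
\[
 w_k:=c_k(1+\gamma),\quad \bar w_k:=\tfrac12(w_k+w_{k-1}),\quad
 a_k:=c_k(\beta),\quad m_k:=c_k(-\gamma),\quad W_k:=c_k(-\beta).
\]

Algorithm~\ref{alg} proceeds in \emph{cycles}. A cycle starts from a point $x$
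and ends at an \emph{acceptable} point $x^+$, defined by
\begin{equation}
\label{eq:accept}
 f(x^+)\le f(x)-2\delta .
\end{equation}

\begin{algorithm}[ht]
\caption{Restarted momentum with line searches along chords}
\label{alg}
\begin{algorithmic}[1]
\item[] \textbf{Inputs:} $x_0\in\R^n$, $\eps$, $\theta$, $L$, $M$.
\item[] \textbf{Stopping test:} as soon as any gradient estimate has norm at
most $(1-\theta)\eps$, return the point where it was computed.
\STATE Set $x=x_0$.
\LOOP
\STATE For $k=0,1,\dots$, compute
\[
 q_k=-\frac{h}{2\bar w_k}\sum_{j<k}(a_{k-j}+a_{k-1-j})\bar w_jg_j,\quad
 g_k=g(x+q_k),\quad
 s_k=-\frac h{w_k}\sum_{j\le k}a_{k-j}\bar w_jg_j,
\]
up to the first index $k=:T$ that satisfies the restart condition
\begin{equation}
\label{eq:restart}
 E_k:=\frac h{a_k}\sum_{j\le k}a_{k-j}\bar w_j^2\|g_j\|^2>\Gamma .
\end{equation}
\STATE Compute $f(x)$, as well as $f(x+s_j)$ and $\hat g_j=g(x+s_j)$ for
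$j=0,\dots,T$.
\WHILE{no acceptable point has been found}
\STATE Draw a pair $0\le i<j\le T$ with probability proportional
to~\eqref{eq:P}.
\STATE Evaluate $f$ at $x+s_j+t\,(s_i-s_j)/\|s_i-s_j\|$ for
$t\in\{\pm\ell,\pm2\ell\}$.
\ENDWHILE
\STATE Replace $x$ by an acceptable point.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The coefficients $a_k$ are the classical weights for discrete integration of
order $\beta$~\cite{Lubich}. The order $\beta=1$ corresponds to gradient
descent and $\beta=2$ to full momentum. Power-law memory has also been used to
accelerate stochastic gradient descent on quadratics~\cite{Yarotsky}.
Restarting when an accumulated quantity crosses a threshold is an idea of Li
and Lin~\cite{LiLin}, and searching along a line through two iterates is an
idea of~\cite{CDHS17}.

\subsection{Sampling weights}

For $0\le k\le T$, let
\[
 \omega_k:=\frac{c_{T-k}(2\gamma)}{a_T},\qquad
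 \chi_k:=\sum_{K=k}^T\omega_K=\frac{a_{T-k}}{a_T},
\]
and let both vanish for $k>T$. The $\omega_k$ form a probability vector. Put
$b_{kj}:=m_{k-j}w_j$. For $0\le i<j\le T$, define $d_{ij}:=\|s_i-s_j\|$,
\[
 \sigma_{ij}:=-\sum_{k=0}^T\omega_kb_{ki}b_{kj},\qquad
 B_{ij}:=\chi_jw_iw_j|W_{j-i}|,
\]
and
\begin{equation}
\label{eq:P}
 P_{ij}:=(\sigma_{ij}+B_{ij})
 \left(\|\hat g_i\|+\|\hat g_j\|+\sqrt{LM}\,d_{ij}^2\right)d_{ij}.
\end{equation}
We show below that the $P_{ij}$ are nonnegative, and that they are not all zero
when a pair has to be drawn.

\section{Complexity analysis}
\label{sec:wcc}

Section~\ref{ssec:lemmas} shows that each cycle finds an acceptable point
quickly. Section~\ref{ssec:main} deduces the complexity bound.

\subsection{Assumptions and decrease guarantees}
\label{ssec:lemmas}

\begin{assumption}
\label{as:smooth}
The function $\phi$ is three times differentiable. Its gradient is
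$L$-Lipschitz continuous, its third derivative is $M$-Lipschitz continuous in
operator norm, and $\phi(x_0)-\inf\phi\le\Delta$.
\end{assumption}

\begin{assumption}
\label{as:noise}
There are $\theta\in(0,1)$ and $\epsf,\epsg\ge0$ such that every evaluation
satisfies\[
 |f(x)-\phi(x)|\le\epsf,\qquad
 \|g(x)-\nabla\phi(x)\|\le\max\{\epsg,\theta\|\nabla\phi(x)\|\}.
\]
\end{assumption}

\begin{assumption}
\label{as:floor}
The noise levels satisfy $\epsg\le\frac12\theta(1-\theta)\eps$ and
$\epsf\le\frac12\delta=\eps^{4/3}/(2M^{1/3}\ln^6\kappa)$.
\end{assumption}

These assumptions are in force throughout Section~\ref{sec:wcc}, and $\kappa$
is larger than a sufficiently large constant $\kappa_0(\theta)$. The positive
constants $c$, $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$,
depend only on $\theta$.

The Hessian of $\phi$ is Lipschitz continuous with constant $L_2:=\sqrt{2LM}$.
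Indeed, a central difference of step $t$ bounds the norm of the third
derivative by $L/t+Mt/2$.

The parameter $\gamma$ lies in a compact subinterval of $(0,1/2)$ that depends
only on $\theta$. With $*$ denoting convolution, we have
\[
 c(\nu)*c(\nu')=c(\nu+\nu'),\qquad
 \frac{c_k(\nu)}{c_{k-1}(\nu)}=1+\frac{\nu-1}{k},\qquad
 |c_k(\nu)|\asymp(k+1)^{\nu-1},
\]
where the last relation holds for bounded $\nu$ that stay away from the
nonpositive integers. Moreover, $m_0=1$, and the $m_k$ with $k\ge1$ are
negative and decrease in absolute value. Finally, $W_1=-\beta$ and all other
$W_k$ are positive.

\begin{lemma}
\label{le:stop}
A point returned by the stopping test is $\eps$-stationary. Any gradient
estimate that fails the test satisfies
$\|g(x)-\nabla\phi(x)\|\le\theta\|\nabla\phi(x)\|$.
\end{lemma}

\begin{proof}
If $\|\nabla\phi(x)\|>\eps$, the error is at most $\theta\|\nabla\phi(x)\|$, so
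$\|g(x)\|>(1-\theta)\eps$. If $\theta\|\nabla\phi(x)\|<\epsg$, then
$\|g(x)\|\le2\epsg/\theta\le(1-\theta)\eps$.
\end{proof}

The next inequality determines the order $\beta$. It is a form of Kato's
inequality for fractional powers of accretive operators~\cite{Kato}, and we
include a proof.

\begin{lemma}
\label{le:kato}
For all sequences $(G_k)$ and $(H_k)$ in $\R^n$ and all $K\ge0$,
\[
 \sum_{k=0}^K\Big(\|G_k-H_k\|^2-\vartheta^2\|H_k\|^2
 +2\vartheta\,(c(-\gamma)*H)_k^\T(c(\gamma)*G)_k\Big)\ge0 .
\]
\end{lemma}

\begin{proof}
It suffices to treat finitely supported scalar sequences. For $|z|<1$, let
$A=(1-z)^\gamma$, $\tau=\sqrt{\vartheta/2}$, and
\[
 \Psi_+(z)=\begin{pmatrix}1&-1\\ \tau/A&\tau A\end{pmatrix},\qquad
 \Psi_-(z)=\begin{pmatrix}0&\vartheta\\ \tau/A&-\tau A\end{pmatrix}.
\]
For $X=(X_1,X_2)\in\mathbb C^2$,
\[
 \|\Psi_+X\|^2-\|\Psi_-X\|^2=|X_1|^2+(1-\vartheta^2)|X_2|^2
 -2\operatorname{Re}\big[(1-\vartheta\bar A/A)X_1\bar X_2\big].
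\]
Since $\cos(2\arg A)\ge\cos\pi\gamma=\vartheta$, we have
$|1-\vartheta\bar A/A|^2\le1-\vartheta^2$, so this form is nonnegative. Also
$\det\Psi_+=\tau(A+1/A)\ne0$, because $\operatorname{Re}A>0$. Hence
$\Psi_-\Psi_+^{-1}$ is analytic and has norm at most one in the unit disk.

By Parseval's identity, multiplication by $\Psi_-\Psi_+^{-1}$ does not increase
the sum of the squared norms of the coefficients of a power series. The first
$K+1$ coefficients of the product depend only on the first $K+1$ coefficients
of the series, so the same is true of the sums truncated at $K$. Apply this to
$\Psi_+(z)\sum_k(G_k,H_k)^\T z^k$.
\end{proof}

For the rest of this subsection, fix a cycle in which the algorithm does not
stop and $T\ge1$. Write
\begin{gather*}
 \phi_k:=\phi(x+s_k)-\phi(x),\qquad F_k:=\nabla\phi(x+s_k),\qquad
 \bar F_k:=\frac{w_kF_k+w_{k-1}F_{k-1}}{2\bar w_k},\\
 y_k:=\sum_jb_{kj}s_j=-h\,(w*(\bar wg))_k,\qquad
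 t_k:=1+\min\{k,T-k\},\qquad \rho_k:=\chi_kw_k^2\asymp t_k^{2\gamma}.
\end{gather*}
Thus $E_T\asymp h\sum_k\rho_k\|g_k\|^2$. Let $v_0:=0$ and $v_k:=s_k-s_{k-1}$
for $k\ge1$, and put $\zeta_k:=\|v_{k+1}-v_k\|+\|v_k\|/t_k$. Finally, let
$r:=\Gamma/\eps=\ell/\lambda^4$, and note that
\begin{equation}
\label{eq:scales}
 M\ell^2=\eps/\ell,\qquad M\ell^4=\Gamma\lambda^4,\qquad
 M\ell^2r^2=\Gamma/\lambda^4 .
\end{equation}
We first collect the bounds that the restart condition imposes on the
trajectory.

\begin{lemma}
\label{le:apriori}
We have $E_T\lesssim\Gamma$ and $h\Gamma(T+1)^\beta\lesssim r^2$. For
$0\le k\le T$,
\begin{gather}
 \|s_k\|^2+\|y_k\|^2\lesssim h\Gamma(k+1)^\beta,\qquad
 \|v_k\|^2\lesssim h\Gamma,\qquad L_2\|v_k\|\lesssim M\ell^2,
 \label{eq:point}\\
 \|g_k-\bar F_k\|\le\big(\theta+\tfrac1{2\lambda}\big)\|\bar F_k\|,\qquad
 |\phi_k|\lesssim\Gamma\lambda .\label{eq:rel}
\end{gather}
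Moreover,
\begin{equation}
\label{eq:l2}
 \sum_{k=1}^T\frac{\|v_k\|^2}{\rho_k}+\sum_{k=1}^{T-1}\rho_k\zeta_k^2
 \lesssim h\Gamma\lambda^2,\qquad
 \sum_{k=0}^T\rho_k\|F_k\|^2\lesssim\frac\Gamma h .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Pointwise bounds.} The identity
$w_kv_k=w_ks_k-(1+\gamma/k)w_{k-1}s_{k-1}$ gives
\begin{equation}
\label{eq:v}
 \|v_k\|\lesssim\frac h{w_k}\sum_{j\le k}(k-j+1)^{2\gamma-1}\bar w_j\|g_j\|.
\end{equation}
For any scalar sequence $u$, the Cauchy--Schwarz inequality gives
\[
 \Big(h\sum_{j\le k}|u_{k-j}|\bar w_j\|g_j\|\Big)^2
 \le ha_kE_k\sum_{j\le k}\frac{u_j^2}{a_j}.
\]
Taking $u=a$, $u=w$ and $u_j=(j+1)^{2\gamma-1}$, and using $w_k^2\asymp a_k$,
we obtain
\[
 \|s_k\|^2+\|y_k\|^2\lesssim hE_k(k+1)^\beta,\qquad \|v_k\|^2\lesssim hE_k .
\]
Also $h\|g_k\|^2\lesssim E_k$. By construction,
\begin{equation}
\label{eq:mid}
 \frac{w_ks_k+w_{k-1}s_{k-1}}{2\bar w_k}=q_k-\frac h2g_k .
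\end{equation}
Since $E_{T-1}\le\Gamma<E_T$, it follows that
$\|q_T-q_{T-1}\|^2\lesssim hE_T$. Lemma~\ref{le:stop} gives
$\|g_T\|\lesssim\|g_{T-1}\|+L\|q_T-q_{T-1}\|$. As $a_j\le a_{j+1}\le2a_j$,
\[
 E_T\le2E_{T-1}+Ch\|g_T\|^2\lesssim\Gamma+(Lh)^2E_T .
\]
Because $Lh=\lambda^{-2}$, this proves $E_T\lesssim\Gamma$. The
bounds~\eqref{eq:point} follow, since
$L_2\sqrt{h\Gamma}=\sqrt2M\ell^2/\lambda^3$.

Every $g_k$ has norm above $(1-\theta)\eps$, so
$E_T\gtrsim h\eps^2(T+1)^\beta$. Hence $h\Gamma(T+1)^\beta\lesssim r^2$, and
$\ln(T+2)\lesssim\lambda$.

\emph{Relative error.} By~\eqref{eq:point},
\begin{equation}
\label{eq:tiny}
 L_2\|v_k\|^2\lesssim M\ell^2\sqrt{h\Gamma}\le\eps/\sqrt\kappa .
\end{equation}
Therefore~\eqref{eq:mid} implies
\[
 \|\bar F_k-\nabla\phi(x+q_k)\|\lesssim Lh\|g_k\|+L_2\|v_k\|^2
 \lesssim\lambda^{-2}\|g_k\|.
\]
Together with Lemma~\ref{le:stop}, this proves the first part
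of~\eqref{eq:rel}. In particular, $\|\bar F_k\|\asymp\|g_k\|$.

\emph{First differences.} The arithmetic--geometric mean inequality gives
\[
 (k-j+1)^{2\gamma-1}(t_jt_k)^{-\gamma}\le\frac1{k-j+1}+\frac1{\sqrt{t_jt_k}}.
\]
Each term on the right defines a matrix, indexed by $0\le j\le k\le T$, of
operator norm $O(\lambda)$. Apply these matrices to the vector
$(\sqrt{\rho_j}\|g_j\|)_j$, whose squared norm is $O(\Gamma/h)$.
Using~\eqref{eq:v} and $\bar w_j\le w_k$, we get
$\sum_k\|v_k\|^2/\rho_k\lesssim h\Gamma\lambda^2$.

\emph{Second differences.} For $1\le k<T$, the second difference of the
sequence $(w_ks_k)$ equals
\[
 w_{k+1}v_{k+1}-w_{k-1}v_k+c_{k+1}(\gamma-1)s_k
 =-h\big(c(2\gamma-1)*(\bar wg)\big)_{k+1}.
\]
Consequently,
\[
 w_k\zeta_k\lesssim h\big\|\big(c(2\gamma-1)*(\bar wg)\big)_{k+1}\big\|
 +(k+1)^{\gamma-2}\|s_k\|+w_k\|v_k\|/t_k .
\]
Square this inequality, multiply by $\chi_k$ and sum. The first term
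contributes $O(h\Gamma)$ by Young's inequality, since $c(2\gamma-1)$ is
absolutely summable, $\chi$ is decreasing and $\chi_k\le2\chi_{k+1}$. The
second contributes $O(h\Gamma\sum_k(k+1)^{4\gamma-3})=O(h\Gamma)$. The third
contributes $O(h\Gamma\lambda^2)$, since $\rho_k/t_k^2\lesssim1/\rho_k$. This
proves the first part of~\eqref{eq:l2}.

\emph{Gradients and values.} For $1\le k<T$, a Taylor expansion at $x+s_k$
and~\eqref{eq:tiny} give
\begin{align*}
 2\bar w_k\bar F_k+2\bar w_{k+1}\bar F_{k+1}
 ={}&(w_{k-1}+2w_k+w_{k+1})F_k\\
 &+\nabla^2\phi(x+s_k)(w_{k+1}v_{k+1}-w_{k-1}v_k)+O(w_k\eps).
\end{align*}
Thus $\|F_k\|\lesssim\|g_k\|+\|g_{k+1}\|+L\zeta_k$. At the two ends,
$\rho_0\asymp\rho_T\asymp1$, $F_0=\bar F_0$, and
$\|F_T\|\le\|\bar F_T\|+L\|v_T\|$. The second part of~\eqref{eq:l2} follows,
because $L^2h\Gamma\lambda^2\le\Gamma/h$.

Finally, $|\phi_0|\lesssim h\|g_0\|^2\lesssim\Gamma$. The trapezoid rule
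and~\eqref{eq:tiny} give
\[
 |\phi_k-\phi_{k-1}|\lesssim(\|F_k\|+\|F_{k-1}\|+\|g_k\|)\|v_k\|.
\]
Summing, and using the Cauchy--Schwarz inequality with~\eqref{eq:l2}, we obtain
$|\phi_k|\lesssim\Gamma\lambda$.
\end{proof}

We now derive a descent inequality in terms of the Bregman divergences
\[
 D_{ij}:=\phi_j-\phi_i-F_i^\T(s_j-s_i).
\]
It involves the coefficients
$K_{ij}:=\sum_{k=0}^T\chi_k(b_{k-1,i}b_{kj}-b_{ki}b_{k-1,j})$.

\begin{lemma}
\label{le:descent}
We have
\[
 2\min_{0\le j\le T}\phi_j
 +\sum_{i<j}\big[\sigma_{ij}(D_{ij}+D_{ji})-K_{ij}(D_{ij}-D_{ji})\big]
 \le-\frac{c\,\Gamma}{\lambda}.
\]
\end{lemma}

\begin{proof}
Let $\tilde F_k:=\sum_jb_{kj}F_j$. Apply Lemma~\ref{le:kato} with
$G_k=\bar w_kg_k$ and $H_k=\bar w_k\bar F_k$. Then
\[
 (c(-\gamma)*H)_k=\tfrac12(\tilde F_k+\tilde F_{k-1}),\qquad
 (c(\gamma)*G)_k=-(y_k-y_{k-1})/h .
\]
By~\eqref{eq:rel},
$\|g_k-\bar F_k\|^2-\vartheta^2\|\bar F_k\|^2\le-c\|g_k\|^2/\lambda$. Averaging
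over $K$ with the weights $\omega_K$ yields
\begin{equation}
\label{eq:Phi}
 \sum_{k=0}^T\chi_k(\tilde F_k+\tilde F_{k-1})^\T(y_k-y_{k-1})
 \le-\frac{cE_T}{\lambda}\le-\frac{c\,\Gamma}{\lambda}.
\end{equation}
The left-hand side equals $F_0^\T s_0+\sum_{i,j}Z_{ij}F_i^\T s_j$, where
\[
 Z_{ij}:=\sum_{k=1}^T\chi_k(b_{ki}+b_{k-1,i})(b_{kj}-b_{k-1,j}).
\]
Since $\sum_jb_{kj}=(m*w)_k=1$, the rows of $Z$ sum to zero. Its $j$th column
sums to $2(\bar\omega_j-b_{0j})$, where
\begin{equation}
\label{eq:omegabar}
 \bar\omega_j:=\sum_k\omega_kb_{kj}=\frac{w_jc_{T-j}(\gamma)}{a_T}>0,\qquad
 \sum_j\bar\omega_j=1 .
\end{equation}
Substituting $F_i^\T(s_j-s_i)=\phi_j-\phi_i-D_{ij}$, we see that the left-hand
side of~\eqref{eq:Phi} equals
\[
 2\sum_j\bar\omega_j\phi_j+(F_0^\T s_0-2\phi_0)-\sum_{i\ne j}Z_{ij}D_{ij}.
\]
For $i<j$, summation by parts gives $Z_{ij}=-\sigma_{ij}+K_{ij}$ and
$Z_{ji}=-\sigma_{ij}-K_{ij}$.

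It remains to check that the middle term is nonnegative. We have
$s_0=-hg_0/2$ and $\phi_0\le F_0^\T s_0+\frac L2\|s_0\|^2$. Also
$F_0^\T g_0\ge\frac12\|g_0\|^2$ by~\eqref{eq:rel}. Hence
$F_0^\T s_0-2\phi_0\ge\frac h4(1-Lh)\|g_0\|^2\ge0$.
\end{proof}

The next two lemmas estimate the coefficients in this inequality and the sums
in which they appear.

\begin{lemma}
\label{le:weights}
There is a constant $C_1$ such that $\sigma_{ij}>0$ and
$|K_{ij}|\le C_1(\sigma_{ij}+B_{ij})$ for all $i<j$. For each $k$, the sum of
$\sigma_{ij}+B_{ij}$ over the pairs that contain $k$ is $O(\rho_k)$. Moreover,
$\sum_{i<j}\sigma_{ij}d_{ij}^2\lesssim r^2$.
\end{lemma}

\begin{proof}
Put $N=j-i$ and $u=T-j+1$. For $l\ge1$ we have $m_l<0$ and
$|m_{l+N}|\le|m_N|$. Therefore
\begin{equation}
\label{eq:sigma}
 \frac{\sigma_{ij}}{w_iw_j}=\sum_{l\ge0}\omega_{j+l}m_l|m_{l+N}|
 \ge|m_N|\frac{c_{T-j}(\gamma)}{a_T}
 \asymp\frac{u^{\gamma-1}N^{-1-\gamma}}{a_T}.
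\end{equation}
Let $m'_k:=m_k-m_{k-1}=c_k(-1-\gamma)$ and
$R(j,N):=\sum_{l\ge0}\chi_{j+l}m_lm'_{l+N}$. Then
\[
 \frac{K_{ij}}{w_iw_j}
 =\sum_{l\ge0}m_l\big(\chi_{j+l}m_{l+N-1}-\chi_{j+l+1}m_{l+N+1}\big)
 =-\frac{\sigma_{ij}}{w_iw_j}-R(j,N)-R(j+1,N+1).
\]
We have $R(j,N)=\sum_l\omega_{j+l}\sum_{k\le l}m_km'_{k+N}$. The partial sums
of $m$ are $c_l(1-\gamma)$, so summation by parts gives
\begin{align*}
 \Big|\sum_{k\le l}m_km'_{k+N}\Big|
 &\lesssim c_l(1-\gamma)N^{-2-\gamma}
 +\sum_{k\ge0}(k+1)^{-\gamma}(k+N)^{-3-\gamma}\\
 &\lesssim c_l(1-\gamma)N^{-2-\gamma}+N^{-2-2\gamma}.
\end{align*}
Since $\sum_l\omega_{j+l}c_l(1-\gamma)=w_{T-j}/a_T$, we obtain
\begin{align*}
 a_T\big(|R(j,N)|+|R(j+1,N+1)|\big)
 &\lesssim u^\gamma N^{-2-\gamma}+u^{2\gamma}N^{-2-2\gamma}\\
 &\lesssim u^{\gamma-1}N^{-1-\gamma}+u^{2\gamma}N^{-2-2\gamma}.
\end{align*}
The last step follows by treating the cases $N\ge u$ and $N<u$ separately. The
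bound on $K_{ij}$ now follows from~\eqref{eq:sigma} and
$B_{ij}\asymp w_iw_ju^{2\gamma}N^{-2-2\gamma}/a_T$.

The symmetric matrix $S_{ij}=\sum_k\omega_kb_{ki}b_{kj}$ has off-diagonal
entries $-\sigma_{ij}$, and its row sums are the positive
numbers~\eqref{eq:omegabar}. Hence the $\sigma_{ij}$ of the pairs that contain
$k$ sum to at most $S_{kk}\le\rho_k$. For the same reason,
\[
 \sum_{i<j}\sigma_{ij}d_{ij}^2\le\sum_{i,j}S_{ij}s_i^\T s_j
 =\sum_k\omega_k\|y_k\|^2\lesssim r^2 .
\]
Finally, $B_{ij}\lesssim\min\{\rho_i,\rho_j\}(j-i)^{-2-\gamma}$, because
$w_i\le w_j\lesssim w_i(j-i)^\gamma$ and $\chi_j\le\chi_i$. Summing over the
pairs that contain $k$ gives $O(\rho_k)$.
\end{proof}

\begin{lemma}
\label{le:sums}
We have $\sum_{i<j}B_{ij}d_{ij}^2\lesssim r^2\lambda^2$ and
$\sum_{i<j}B_{ij}D_{ji}\le C\Gamma\lambda^2$.
\end{lemma}

\begin{proof}
We have $W*(ws)=-h\bar wg$ and $W*w=m$. Hence
\[
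 \sum_{i\le j}W_{j-i}w_iD_{ji}
 =\sum_{i\le j}W_{j-i}w_i\phi_i+h\bar w_jF_j^\T g_j+m_j(F_j^\T s_j-\phi_j).
\]
Multiply by $\chi_jw_j$ and sum over $j$. Since $W_1$ is the only negative
coefficient of $W$,
\begin{equation}
\label{eq:ident}
\begin{split}
 \sum_{i<j}B_{ij}D_{ji}={}&\sum_i\alpha_i\phi_i
 +h\sum_j\chi_jw_j\bar w_jF_j^\T g_j\\
 &+\sum_j\chi_jw_jm_j(F_j^\T s_j-\phi_j)+2\sum_{j\ge1}B_{j-1,j}D_{j,j-1},
\end{split}
\end{equation}
where $\alpha_i:=w_i\sum_{j\ge i}W_{j-i}\chi_jw_j$.

We claim that $\sum_i|\alpha_i|\lesssim\lambda$. Euler's beta integral for
$c_k(\gamma)=w_k-w_{k-1}$ gives
\[
 w_j-w_i=\frac{\sin\pi\gamma}{\pi}\int_0^1(t^i-t^j)\,t^\gamma
 (1-t)^{-1-\gamma}\,dt .
\]
For $i<T$, we have $\sum_jW_{j-i}a_{T-j}=0$. For $t\in(0,1)$, the sum
$\sum_jW_{j-i}a_{T-j}t^{j-i}$ is nonnegative, since it is a coefficient of
\[
 \Big(\frac{1-tz}{1-z}\Big)^\beta
 =\exp\Big(\beta\sum_{k\ge1}\frac{1-t^k}{k}z^k\Big).
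\]
Thus $\alpha_i\le0$ for $i<T$. Moreover, $\alpha_T=w_T^2/a_T\lesssim1$. As
$w_j|m_j|\lesssim1/(j+1)$, we also have
$\sum_i\alpha_i=\sum_j\chi_jw_jm_j=O(\lambda)$. The claim follows.

Identity~\eqref{eq:ident} is algebraic. It remains true if $(\phi_j,F_j)$ is
replaced by $(\frac12\|s_j\|^2,s_j)$, in which case $D_{ji}$ becomes
$\frac12d_{ij}^2$. The first and third sums on the right are then
$O(r^2\lambda)$. The second is $O(r\sqrt{h\Gamma(T+1)^\beta})=O(r^2)$.
By~\eqref{eq:l2} and $4\gamma\le\beta$, the fourth is at most a constant times
\begin{equation}
\label{eq:kin}
 \sum_j\rho_j\|v_j\|^2\lesssim(T+1)^{4\gamma}h\Gamma\lambda^2
 \lesssim r^2\lambda^2 .
\end{equation}
This proves the first assertion.

Now consider~\eqref{eq:ident} itself. The terms containing $\phi_i$ or $\phi_j$
are $O(\Gamma\lambda^2)$ by~\eqref{eq:rel}. By the Cauchy--Schwarz inequality
and~\eqref{eq:l2}, the second sum is $O(\Gamma)$, and
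\[
 \sum_j\chi_jw_j|m_j|\,\|F_j\|\,\|s_j\|
 \lesssim\sqrt{h\Gamma}\sum_j\frac{\sqrt{\rho_j}\,\|F_j\|}{\sqrt{j+1}}
 \lesssim\Gamma\sqrt\lambda .
\]
In the last sum, write
$2D_{j,j-1}=(F_j-F_{j-1})^\T v_j+O(L_2\|v_j\|^3)$. By~\eqref{eq:point},
\eqref{eq:kin} and~\eqref{eq:scales}, the remainders contribute $O(\Gamma)$.
We have $B_{j-1,j}\asymp\rho_j$ and
$|B_{j,j+1}-B_{j-1,j}|\lesssim\rho_j/t_j$. Summation by parts therefore bounds
the remaining terms by a constant times
\[
 \|F_0\|\,\|v_1\|+\|F_T\|\,\|v_T\|+\sum_{j=1}^{T-1}\rho_j\|F_j\|\zeta_j
 \lesssim\Gamma\lambda .\qedhere
\]
\end{proof}

We turn to the line search. Call a pair $i<j$ \emph{productive} if $d_{ij}>0$
and one of its four trial points $x^+$ satisfies
$\phi(x^+)\le\phi(x)-3\delta$. Such a point is acceptable whatever the noise.
The next lemma bounds a third derivative in terms of a second derivative. A
bound of this kind is known for convex functions~\cite{Nesterov}; here, failure
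of the line search takes the place of convexity.

\begin{lemma}
\label{le:line}
If $d_{ij}>0$ and the pair $i<j$ is not productive, then
\[
 |D_{ij}-D_{ji}|\le\frac{2d_{ij}}{\ell}\big(D_{ji}+M\ell^2d_{ij}^2\big).
\]
\end{lemma}

\begin{proof}
Let $d=d_{ij}$. Since $d\lesssim r$, we have $d\le\ell/2$. Let
$\psi(t)=\phi(x+s_j+t(s_i-s_j)/d)$, and let $\psi_1,\psi_2,\psi_3$ be its first
three derivatives at $0$. By~\eqref{eq:rel} and~\eqref{eq:scales},
\[
 \psi(t)-\psi(0)\ge-\phi_j-3\delta\ge-\tfrac1{12}M\ell^4
 \qquad\text{for }t\in\{\pm\ell,\pm2\ell\}.
\]
By Taylor's theorem, the odd polynomial $o(t)=\psi_1t+\frac16\psi_3t^3$
satisfies
\[
 |o(t)|\le\tfrac12\psi_2t^2+\tfrac1{24}Mt^4+\tfrac1{12}M\ell^4
 \qquad\text{for }t\in\{\ell,2\ell\}.
\]
Since $o(2\ell)-2o(\ell)=\psi_3\ell^3$, it follows that
$|\psi_3|\ell\le3\psi_2+M\ell^2$.

Put $X=\frac16|\psi_3|d^3$. We have $D_{ji}=\psi(d)-\psi(0)-\psi_1d$ and
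$D_{ij}+D_{ji}=(\psi'(d)-\psi_1)d$. Taylor's theorem gives
\[
 \tfrac12\psi_2d^2\le D_{ji}+X+\tfrac1{24}Md^4,\qquad
 |D_{ij}-D_{ji}|\le X+\tfrac14Md^4 .
\]
Thus $X\le\frac d\ell\big(D_{ji}+X+\frac1{24}Md^4+\frac16M\ell^2d^2\big)$.
Using $d\le\ell/2$, we get
$X\le\frac{2d}\ell\big(D_{ji}+\frac12M\ell^2d^2\big)$ and
$\frac14Md^4\le\frac{2d}\ell\cdot\frac12M\ell^2d^2$. Adding the two bounds
proves the lemma.
\end{proof}

\begin{lemma}
\label{le:prob}
If none of the points $x+s_j$ is acceptable, then a pair drawn according
to~\eqref{eq:P} is productive with probability at least
$c/(\lambda\sqrt\kappa)$.
\end{lemma}

\begin{proof}
Let $\eta:=2\max_{i<j}d_{ij}/\ell\lesssim\lambda^{-4}$. Let $\hat D_{ij}$ and
$\hat D_{ji}$ be obtained by adding $M\ell^2d_{ij}^2$ to $D_{ij}$ and $D_{ji}$,
and set
\[
 V_{ij}:=\sigma_{ij}(\hat D_{ij}+\hat D_{ji})-K_{ij}(D_{ij}-D_{ji})
 +C_1\eta B_{ij}\hat D_{ji}.
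\]
By hypothesis, $\phi_j>-3\delta$ for all $j$. Lemmas~\ref{le:descent},
\ref{le:weights} and~\ref{le:sums}, together with~\eqref{eq:scales}, give
\begin{equation}
\label{eq:neg}
 \sum_{i<j}V_{ij}\le-\frac{c\,\Gamma}\lambda+6\delta
 +O\big(M\ell^2r^2\lambda^2+\eta\Gamma\lambda^2\big)
 =-\frac{c\,\Gamma}\lambda+O\Big(\frac\Gamma{\lambda^2}\Big)
 \le-\frac{c\,\Gamma}{2\lambda}.
\end{equation}
If $d_{ij}=0$, then $V_{ij}=0$. For any other pair that is not productive,
Lemma~\ref{le:line} gives $\hat D_{ji}\ge0$ and
$|D_{ij}-D_{ji}|\le\eta\hat D_{ji}$. Then $\hat D_{ij}\ge0$, and
Lemma~\ref{le:weights} yields
\[
 V_{ij}\ge(1-C_1\eta)\sigma_{ij}\hat D_{ji}\ge0 .
\]
For every pair,
\[
 |D_{ij}+D_{ji}|\le(\|F_i\|+\|F_j\|)d_{ij},\qquad
 |D_{ij}-D_{ji}|\le L_2d_{ij}^3 .
\]
Since $\|\hat g_j\|\asymp\|F_j\|$ by Lemma~\ref{le:stop}, these bounds imply
$V_{ij}\ge-CP_{ij}$. By~\eqref{eq:neg}, the $P_{ij}$ of the productive pairs
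therefore sum to at least a constant times $\Gamma/\lambda$.

On the other hand, the Cauchy--Schwarz inequality, Lemmas~\ref{le:weights}
and~\ref{le:sums}, and~\eqref{eq:l2} give
\[
 \sum_{i<j}P_{ij}\lesssim
 r\lambda\Big(\sum_k\rho_k\|F_k\|^2\Big)^{1/2}+\sqrt{LM}\,r^3\lambda^2
 \lesssim\Gamma\sqrt\kappa .\qedhere
\]
\end{proof}

\subsection{Main results}
\label{ssec:main}

Define
\[
 \beta_*:=1+\frac2\pi\arccos\theta=2-\frac2\pi\arcsin\theta\in(1,2).
\]

\begin{theorem}
\label{th:upper}
Let Assumptions~\ref{as:smooth}, \ref{as:noise} and~\ref{as:floor} hold, and
let $\kappa\ge\kappa_0(\theta)$. Then Algorithm~\ref{alg} terminates with
probability one, and its output is always $\eps$-stationary. The expected total
number of function and gradient evaluations is at most
\begin{equation}
\label{eq:upper}
 C(\theta)\left(1+\frac{\Delta M^{1/3}}{\eps^{4/3}}\right)
 \left(\frac{L}{M^{1/3}\eps^{2/3}}\right)^{1/\beta_*}\ln^5\kappa .
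\end{equation}
\end{theorem}

\begin{proof}
The output is $\eps$-stationary by Lemma~\ref{le:stop}.

As long as the algorithm has not stopped, $E_k\gtrsim h\eps^2(k+1)^\beta$.
Since $\Gamma/(h\eps^2)=\kappa/\lambda^2$, Steps~3 and~4 use
$O((\kappa/\lambda^2)^{1/\beta})$ evaluations per cycle. This is
$O(\kappa^{1/\beta_*}/\lambda)$, because $\beta\le2$ and
$1/\beta=1/\beta_*+O(1/\ln\kappa)$.

If $T=0$, then $h\|g_0\|^2>4\Gamma$. Lemma~\ref{le:stop} gives
$\nabla\phi(x)^\T g_0\ge\frac12\|g_0\|^2$, so
\[
 \phi(x+s_0)-\phi(x)\le-\tfrac h4\|g_0\|^2+\tfrac{Lh^2}8\|g_0\|^2
 \le-\tfrac12\Gamma\le-3\delta .
\]
Thus $x+s_0$ is acceptable. If $T\ge1$, Lemma~\ref{le:prob} shows that the line
searches use $O(\lambda\sqrt\kappa)$ evaluations in expectation, conditionally
on the past. As $\beta_*<2$, this is also $O(\kappa^{1/\beta_*}/\lambda)$.

By~\eqref{eq:accept} and $\epsf\le\delta/2$, each completed cycle decreases
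$\phi$ by at least $\delta$. There are therefore at most
$1+\Delta\lambda^6/(\eps\ell)$ cycles, and~\eqref{eq:upper} follows.
\end{proof}

The exponent of $1/\eps$ in~\eqref{eq:upper} is $\frac43+\frac2{3\beta_*}$,
which equals~\eqref{eq:exponent}.

\begin{remark}
The noise conditions of~\cite{BOR} imply Assumption~\ref{as:noise} with some
$\theta<1/2$. The guarantee there needs $\eps\ge\epsg/\theta$ and
$\epsf=O(\eps^2/L)$. For such $\theta$ and large $\kappa$,
Assumption~\ref{as:floor} holds when $\eps\ge4\epsg/\theta$ and
$\epsf=O(\eps^2/L)$. If the gradient errors are simply bounded by $\epsg$, then
$\theta$ can be chosen freely. Any exponent above $5/3$ is then attained at an
accuracy proportional to $\epsg$.
\end{remark}

\begin{remark}
Additional smoothness does not improve the complexity of the framework
of~\cite{BOR}. For fixed parameters, its restart test forces steps of length
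$O(\|g_k\|)$ once $\|g_k\|$ is small. On a smooth univariate function with
slope $-2\eps$ over an interval of length $\Delta/(4\eps)$, it needs
$\Omega(\Delta\eps^{-2})$ iterations whichever directions it is given.
\end{remark}

\section{Lower bound}
\label{sec:lower}

We now show that~\eqref{eq:upper} is optimal up to its logarithmic factor. The
construction follows the block chain of Zhou~\cite{Zhou} and uses the scalar
potential of~\cite{CDHS21}. Within each block, the noise moves the spectrum of
the Hessian into a complex sector, as in~\cite{VG}. We keep the symbols
$\theta,\beta_*,L,M,\Delta,\eps,\ell,\kappa$. All other notation is new, and
constants may also depend on a fixed integer $p\ge3$.

\subsection{A hard instance}

Fix an integer $N\ge2$ and let $\mu:=N^{-\beta_*}$.

\begin{lemma}
\label{le:block}
There exist $\theta_0<\theta$, a dimension $d$, matrices $A,B\in\R^{d\times d}$
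with $A$ symmetric, and vectors $z_*,o\in\R^d$ such that:
\begin{enumerate}
\item[(i)] $\mu I\preceq A\preceq CI$, and $\|(B-A)v\|\le\theta_0\|Av\|$ for
all $v$;
\item[(ii)] $\|o\|=1$, $o^\T z_*=1$, and $z_*^\T Az_*\le C\mu$;
\item[(iii)] $o$ is orthogonal to $\mathcal K_N$, where
$\mathcal K_k:=\operatorname{span}\{Bz_*,\dots,B^kz_*\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha=\arcsin\theta$, $\rho=1-1/N$, and
$b(q)=\mu/\rho-(1-q)^{\beta_*}/q$. Then $b(\rho)=0$. For $q=e^{-it}$ with
$0<t\le\pi$, the argument of $(1-q)^{\beta_*}/q$ is
$\beta_*\pi/2+(1-\beta_*/2)t$, which lies in $[\pi-\alpha,\pi]$. By symmetry,
on the whole unit circle,
\[
 |\arg b(q)|<\alpha,\qquad
 \mu+\cos\alpha\,|1-q|^{\beta_*}\le|b(q)|\lesssim|1-\rho q|^{\beta_*}.
\]
Let $B$ and $A$ be the real circulant matrices with eigenvalues $b(q)$ and
$a(q):=|b(q)|/\cos\alpha$, where $q$ ranges over the $d$th roots of unity.
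Since
\[
 |b-a|^2=a^2\big(1+\cos^2\alpha-2\cos\alpha\cos(\arg b)\big)<\theta^2a^2,
\]
property (i) holds.

Let $u=B^{-1}e_1$, and let $J$ be the distance from $u$ to
$\operatorname{span}\{e_1,\dots,B^{N-1}e_1\}$. Write $\int$ for the mean over
the unit circle. As $d\to\infty$,
\[
 u^\T Au\to\int\frac1{|b|\cos\alpha}\lesssim\frac1{N\mu},\qquad
 J^2\to\min_{\deg P<N}\int\Big|\frac1b-P(b)\Big|^2 .
\]
The second limit holds because the Gram matrices converge and
$1,b,\dots,b^{N-1}$ are linearly independent. For $\deg P<N$, the function
\[
 H(q)=\frac{q^N\big(1-b(q)P(b(q))\big)}{(1-\rho q)^{\beta_*}}
\]
is analytic in the unit disk and continuous on its closure. By the
Cauchy--Schwarz inequality for its Taylor coefficients,
\[
 \int\Big|\frac1b-P(b)\Big|^2\gtrsim\int|H|^2\ge(1-\rho^2)|H(\rho)|^2
 =\rho^{2N}(1-\rho^2)^{1-2\beta_*}\gtrsim\frac1{N\mu^2}.
\]
For large $d$, properties (ii) and (iii) thus hold with $z_*=u/J$ and with $o$
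the component of $z_*$ orthogonal to $\mathcal K_N$.
\end{proof}

Let $\nu:=1/(o^\T A^{-1}o)=\min\{v^\T Av:o^\T v=1\}$, so that
$\mu\le\nu\le C\mu$. Define
\[
 U(a):=320\int_1^a\frac{t^2(t-1)}{1+\mu t^2}\,dt .
\]
For $m\ge3$ and $z=(z_1,\dots,z_m)\in(\R^d)^m$, put $a_0:=1$,
$a_i:=o^\T z_i$, $y_i:=z_i-a_{i-1}z_*$, and
\[
 \psi(z):=\sum_{i=1}^m\Big(\tfrac12y_i^\T Ay_i+\nu U(a_i)\Big).
\]
For $1\le i\le m$ and $0\le k<N$, define the nested subspaces
\[
 \mathcal V_{(i-1)N+k}:=(\R^d)^{i-1}\times\mathcal K_k\times\{0\}^{m-i}.
\]

\begin{lemma}
\label{le:chain}
The function $\psi$ has the following properties.
\begin{enumerate}
\item[(i)] It is nonnegative, $\psi(0)\le C\mu m$, and $z^\T\nabla\psi(z)$ is
bounded below. For $1\le q\le p$, its derivative of order $q+1$ has norm at
most $C\mu^{(q-1)/2}$.
\item[(ii)] If $k<(m-1)N$ and $z\in\mathcal V_k$, there is
$G_k(z)\in\mathcal V_{k+1}$ with
$\|G_k(z)-\nabla\psi(z)\|\le\theta_0\|\nabla\psi(z)\|$.
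\item[(iii)] For such $z$, we have $\|\nabla\psi(z)\|\ge c\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $U\ge0$ and $U(0)\le27$, and $aU'(a)$ is bounded below. Together
with Lemma~\ref{le:block}(ii) and
\[
 z^\T\nabla\psi(z)=y_1^\T Az_*+\sum_i\big(y_i^\T Ay_i+\nu a_iU'(a_i)\big),
\]
this gives the first three claims. With $t=\sqrt\mu\,a$,
\[
 U'(a)=320\Big(\mu^{-3/2}\frac{t^3}{1+t^2}-\mu^{-1}\frac{t^2}{1+t^2}\Big),
\]
so $|U^{(q+1)}|\le C\mu^{(q-3)/2}$ for $1\le q\le p$. The derivative bounds
follow, since $\|z_*\|\le C$ and the $a_i$ are coordinates of $z$ along
orthonormal vectors.

(ii) Write $k=(i-1)N+k'$ with $0\le k'<N$. Then $a_j=0$ for $j\ge i$, and
$y_j=0$ for $j>i$. As $U'(0)=0$, block $i$ of $\nabla\psi(z)$ is $Ay_i$ and all
later blocks vanish. Define $G_k(z)$ by replacing that block with
$By_i=Bz_i-a_{i-1}Bz_*\in\mathcal K_{k'+1}$.

(iii) Here $a_{m-1}=a_m=0$. Let $v=\nu A^{-1}o$, so that $o^\T v=1$ and
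$\|v\|\le C$. For $1\le i<m$, consider the direction with $v$ in block $i$ and
$z_*-v$ in block $i+1$. Its norm is $O(1)$, and the derivative of $\psi$ along
it equals $\nu\big(2a_i-a_{i-1}-a_{i+1}+U'(a_i)\big)$. It therefore suffices to
rule out that
\begin{equation}
\label{eq:res}
 |2a_i-a_{i-1}-a_{i+1}+U'(a_i)|\le\tfrac18\qquad\text{for all }1\le i<m .
\end{equation}
Note that $U'\le0$ on $(-\infty,1]$, and $U'\le-2$ on
$(-\infty,-\frac18]\cup[\frac18,\frac12]$. Suppose that~\eqref{eq:res} holds.
If $\min_ia_i<-\frac18$, then~\eqref{eq:res} fails at a minimizing index. So
$a_i\ge-\frac18$ for all $i$. Let $i\le m-2$ be the largest index with
$a_i>\frac18$. Inequality~\eqref{eq:res} at $i+1$ gives $a_i\le\frac12$, and
hence $i\ge1$. Inequality~\eqref{eq:res} at $i$ then gives
$a_{i-1}\le1+\frac18-2+\frac18<-\frac18$, a contradiction.
\end{proof}

\subsection{Optimality of the exponent}

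In the next theorem, the output of an algorithm counts as its last evaluation
point.

\begin{theorem}
\label{th:lower}
Fix $\theta\in(0,1)$ and an integer $p\ge3$. There are $c,C>0$, depending only
on $\theta$ and $p$, with the following property. Let
$L,M,\Delta,\eps,\epsf>0$ satisfy $\kappa\ge C$ and $\Delta\ge C\eps\ell$. In
every sufficiently large dimension, and for every randomized algorithm, there
exist an objective $\phi$ and estimates such that:
\begin{enumerate}
\item[(i)] Assumptions~\ref{as:smooth} and~\ref{as:noise} hold with $x_0=0$ and
$\epsg=0$;
\item[(ii)] the $q$th derivative of $\phi$ is $L(M/L)^{(q-1)/2}$-Lipschitz
continuous for $1\le q\le p$;
\item[(iii)] with probability at least $1/2$, none of the first
\[
 c\,\frac{\Delta M^{1/3}}{\eps^{4/3}}
 \left(\frac{L}{M^{1/3}\eps^{2/3}}\right)^{1/\beta_*}
\]
evaluation points is $\eps$-stationary.
\end{enumerate}
\end{theorem}

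\begin{proof}
We hide $\psi$ by a random rotation, as in~\cite{CDHS20}, and use a cutoff that
preserves relative errors. Scaling is done at the end.

\emph{The objective.} Let $Q\in\R^{n\times md}$ be a uniformly random matrix
with orthonormal columns, and let $R$ be large. Let $\zeta$ be a smooth
nonincreasing function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let
$\xi$ be smooth and nondecreasing, zero on $[0,1]$ and affine on $[2,\infty)$.
Set
\[
 \Phi(x):=\zeta(\|x\|/R)\,\psi(z)+R^2\xi(\|x\|/R),\qquad z=Q^\T x .
\]
Omitting the argument $\|x\|/R$, we have
\begin{equation}
\label{eq:gradPhi}
 \nabla\Phi(x)=\zeta\,Q\nabla\psi(z)+t\,\frac{x}{\|x\|},\qquad
 t:=\zeta'\psi(z)/R+R\xi' .
\end{equation}
For large $R$ and $\|z\|\le3R$, we have $\psi(z)\le CR^2$ and
$\|\nabla\psi(z)\|\le CR$. We can therefore fix the final slope of $\xi$ so
that $t\ge R$ whenever $\|x\|\ge2R$. Then $t\ge0$ everywhere, and $t=0$ for
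$\|x\|\le R$.

By the Leibniz rule, the Hessian of $\Phi$ is $O(1)$. In the derivatives of
orders $3$ to $p+1$, all terms that involve a derivative of $\zeta$ or $\xi$
are $O(1/R)$. For large $R$, the function $\Phi$ thus satisfies the derivative
bounds of Lemma~\ref{le:chain}(i). Also $\Phi\ge0$ and $\Phi(0)\le C\mu m$.

Let $C_0\ge0$, which may depend on $N$ and $m$, satisfy
$z^\T\nabla\psi(z)\ge-C_0$. Then
\begin{equation}
\label{eq:nocancel}
 \|\nabla\Phi(x)\|^2\ge\zeta^2\|\nabla\psi(z)\|^2+t^2-\frac{2C_0t}R
 \ge\zeta^2\|\nabla\psi(z)\|^2+\frac{t^2}2-\frac{2C_0^2}{R^2}.
\end{equation}

\emph{The estimates.} Number the evaluations $k=0,\dots,(m-1)N-1$. If the $k$th
is made at $x$, let $z'$ be the orthogonal projection of $z=Q^\T x$ onto
$\mathcal V_k$. Define the \emph{ideal answers} by replacing $\psi(z)$ with
$\psi(z')$, and $\nabla\psi(z)$ with $G_k(z')$, in $\Phi(x)$ and
in~\eqref{eq:gradPhi}. The adversary returns the ideal answers when they meet
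the noise bounds. Otherwise, and at all later evaluations, it returns exact
values.

For a small $\iota>0$, call an evaluation \emph{typical} if $\|x\|\ge3R$ or
$\|z-z'\|\le\iota$. If $R$ is large and $\iota$ is small,
Lemma~\ref{le:chain}(iii) and~\eqref{eq:nocancel} give
$\|\nabla\Phi(x)\|\ge c\mu/2$ at every typical evaluation. The ideal answers
are exact if $\|x\|\ge3R$. At any other typical evaluation, the error in the
value is $O(R\iota)$, and the error in the gradient is at most
\[
 \theta_0\zeta\|\nabla\psi(z)\|+O(\iota)
 \le\theta_0\|\nabla\Phi(x)\|+2C_0/R+O(\iota).
\]
Choose $R$ large, and then $\iota$ small. Since $\theta_0<\theta$, the ideal
answers at typical evaluations then have relative gradient error at most
$\theta$, and value error below any prescribed positive number.

\emph{All evaluations are likely to be typical.} Run the algorithm with ideal
answers only. The $k$th point $x$ is then determined by the random seed and the
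restriction of $Q$ to $\mathcal V_k$. Given these, $Q$ maps each unit vector of
$\mathcal V_k^\perp$ to a uniformly random unit vector of
$(Q\mathcal V_k)^\perp$. So the conditional expectation of $\|z-z'\|^2$ is at
most $md\|x\|^2/(n-md)$. By Markov's inequality and a union bound, all
$(m-1)N$ evaluations are typical with probability at least $1/2$ if $n$ is
large. The same then holds for some fixed $Q$. On this event, the actual run
coincides with the ideal run.

\emph{Scaling.} Let $\ell_0=\sqrt{\mu L/M}$ and
$\phi(x)=(L/C)\ell_0^2\Phi(x/\ell_0)$, where $C$ is the constant in the
derivative bounds for $\Phi$. This gives (ii). At typical evaluations,
\[
 \|\nabla\phi\|\gtrsim L\ell_0\mu=\eps(\kappa\mu)^{3/2}.
\]
Choose $N\asymp\kappa^{1/\beta_*}$ so that $\kappa\mu\asymp1$ and this lower
bound exceeds $\eps$. Then
\[
 \phi(0)-\inf\phi\lesssim L\ell_0^2\mu m\asymp\eps\ell m .
\]
We may thus take $m\asymp\Delta/(\eps\ell)$, and $(m-1)N$ has the order stated
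in (iii).
\end{proof}

Given any positive Lipschitz constants $L_1,\dots,L_p$ for the first $p$
derivatives, apply Theorem~\ref{th:lower} with $L=M=\min_qL_q$. Together with
Theorem~\ref{th:upper}, this shows that~\eqref{eq:exponent} is the optimal
exponent for every $p\ge3$.

\section{Conclusion}
\label{sec:conc}

We have determined the optimal complexity exponent for finding stationary
points of smooth nonconvex functions from noisy function and gradient values.
Above the noise floor, it depends only on the relative gradient error $\theta$,
and it lies strictly between the noiseless exponent $5/3$ and the exponent $2$
of gradient descent. Function values play a specific role in attaining it.
Whenever nonconvexity or nonlinearity prevents the momentum iteration from
making progress, a line search along a chord of the trajectory supplies the
decrease.

A factor $\ln^5\kappa$ remains between the two bounds. The algorithm is
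randomized, requires $L$, $M$ and $\theta$, and stores the gradients of a whole
cycle. Its parameters were chosen for the proof, and we have not tested it
numerically. Our results do not settle whether a limited-memory quasi-Newton or
conjugate gradient method can attain the same exponent.

\end{document}
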